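\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\tb}{\widetilde{\boldsymbol{\beta}}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\ha}{\widehat{\boldsymbol{\alpha}}}
\newcommand{\ta}{\widetilde{\boldsymbol{\alpha}}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\Om}{\boldsymbol{\Omega}_n}
\newcommand{\Ob}{\overline{\boldsymbol{\Omega}}_n}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\dl}{\dot{\ell}_p}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}

\title{A Short Proof of the Oracle Property of Broken Adaptive Ridge Regression for Interval-Censored Competing Risks Data}
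\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Broken adaptive ridge (BAR) regression selects variables by iterating a reweighted ridge fit. Mahmoudi, Li, Cai and Lu (2025) gave an oracle theorem for BAR under transformation models for interval-censored competing risks data with a diverging number of covariates. We give a short proof of this theorem. The limit is constructed first, as the maximizer of a strictly concave function on the true support. Completing a square then shows that every BAR step moves closer to it, which gives convergence and sparsity together. The argument also permits a wider range of tuning parameters and places BAR within $o(n^{-1/2})$ of the oracle estimator. The original proof relies on three properties of the unpenalized likelihood that are not in its list of conditions. We state them as assumptions, and show that the one needed for asymptotic normality cannot be omitted.
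\end{abstract}

\section{Introduction}

When subjects are examined only at clinic visits, a failure time is known only up to the interval between two visits. If the failure can have one of several mutually exclusive causes, the result is interval-censored competing risks data. \citet{mao} studied transformation models for such data, with possibly missing causes, and proved that the maximum likelihood estimator is asymptotically normal and efficient in fixed dimension. \citet{mlcl} added variable selection for all risks at once through the broken adaptive ridge (BAR) penalty. Their main result, Theorem~4.1, is the oracle property of the resulting estimator.

The BAR iteration was proposed as a surrogate for $L_0$ penalization by \citet{liu} and \citet{frommlet}. Its oracle property was obtained for the linear model by \citet{dai}, for right-censored data by \citet{kaw17} and \citet{sun}, and for interval-censored data by \citet{zhao}. The proof of \citet{mlcl} refines that of \citet{zhao}. It finds a region that the update preserves and shows that the null coordinates shrink there. It then differentiates a reduced update on the true support to show that this is a contraction. Finally, a perturbed recursion links the full iteration to the reduced one.

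The ideas we use have precedents elsewhere. Reweighted ridge steps are majorization steps for a concave penalty \citep{hunter}, and the link between reweighting and logarithmic penalties is well known \citep{candes}. Coordinatewise equations for a BAR fixed point appear in \citet{kaw21}, and \citet{cubadda} use them to derive error bounds. Building a candidate on the true support is familiar from the Lasso \citep{wainwright}. One-step bounds on the distance to a sparse target were used by \citet{daubechies} for reweighted least squares and by \citet{fan} for reweighted $L_1$ penalties. To our knowledge, the oracle property of BAR has not been proved in this way before. Our contribution has three parts.
\begin{itemize}
\item[1.] A single inequality, Lemma~\ref{lem2}, replaces the invariant region, the separate treatment of the null coordinates, the contraction of the reduced update and the perturbed recursion. The update is never differentiated, and no partitioned inverse is needed.
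\item[2.] The same argument weakens the requirement on the tuning parameter and gives an explicit bound on the distance between BAR and the oracle estimator.
\item[3.] We identify what the theorem needs from the unpenalized likelihood, namely (A1)--(A3) in Section~\ref{sec3}. The original proof uses these properties too. Neither that proof nor ours derives them for the profile likelihood in diverging dimension.
\end{itemize}

Section~\ref{sec2} defines the model and the estimator. Section~\ref{sec3} gives the conditions and the theorem, and Section~\ref{sec4} discusses their scope. The complete proof is in the Appendix.

\section{Method for Penalized Variable Selection}\label{sec2}

Let $T$ be a failure time with $K$ possible causes, and let $\mb Z(\cdot)$ be a $d_n$-vector of external covariates. The cumulative incidence of cause $k$ is modelled as
\[
F_k(t;\mb Z)=1-\exp\Big[-G_k\Big\{\int_0^t e^{\bb_k^\top\mb Z(s)}\,d\Lambda_k(s)\Big\}\Big],
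\]
where $G_k$ is a known transformation and $\Lambda_k$ is an unknown increasing function. The vector $\bb=(\bb_1^\top,\ldots,\bb_K^\top)^\top$ has $p_n=Kd_n$ coordinates, written $\beta_1,\ldots,\beta_{p_n}$.

For each of $n$ independent subjects we observe an interval $(L,R]$ containing $T$. The subject contributes $F_k(R;\mb Z)-F_k(L;\mb Z)$ to the likelihood if cause $k$ is recorded, the sum of these terms over $k$ if the cause is missing, and $1-\sum_kF_k(L;\mb Z)$ if $R=\infty$. Let $\ell_n(\bb,\bL)$ be the log-likelihood. The profile log-likelihood is $\ell_p(\bb)=\max_{\bL}\ell_n(\bb,\bL)$, the maximum being over step functions with jumps at the observed endpoints. With dots denoting derivatives in $\bb$, put
\[
\Om(\bb)=-\ddot\ell_p(\bb),\qquad
\mb v_n(\bb)=\dl(\bb)+\Om(\bb)\bb,\qquad
\mb D(\bb)=\operatorname{diag}(\beta_j^{-2}).
\]
For a tuning parameter $\tau_n>0$ and an initial estimator $\hb^{(0)}$, the iteration analyzed by \citet{mlcl} is
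\begin{equation}\label{update}
\hb^{(m+1)}=J(\hb^{(m)}),\qquad
J(\bb)=\{\Om(\bb)+\tau_n\mb D(\bb)\}^{-1}\mb v_n(\bb).
\end{equation}
The BAR estimator is $\hb^*=\lim_{m\to\infty}\hb^{(m)}$. As usual, a zero coordinate stays at zero: if $\beta_j=0$, we set $J_j(\bb)=0$ and drop row $j$ of the linear system.

\section{The Asymptotic Properties of the BAR Penalized Estimator}\label{sec3}

Order the coordinates so that the true value is $\bb_0=(\bb_{0s1},\mb 0)$, where $\bb_{0s1}$ holds the $q_n\ge1$ nonzero coefficients. Split any $\bb$ as $(\bb_{s1},\bb_{s2})$ in the same way. A superscript $(1)$ selects the first $q_n$ entries of a vector or the leading $q_n\times q_n$ block of a matrix. A function of $\bb$ evaluated at $\ba\in\mathbb R^{q_n}$ means its value at $(\ba,\mb 0)$, except that $\mb D(\ba)=\operatorname{diag}(\alpha_j^{-2})$. Norms are Euclidean or spectral, and $r_n=\sqrt{p_n/n}$.

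We use five of the nine conditions of \citet{mlcl}, and keep their numbering.
\begin{itemize}
\item[C4.] On a compact neighbourhood $\mathcal B_0$ of $\bb_0$, $\sup_{\bb\in\mathcal B_0}\nm{n^{-1}\Om(\bb)-I(\bb)}\to0$ almost surely, for some positive definite matrices $I(\bb)$.
\item[C5.] For some constant $c_0$ and all large $n$, the eigenvalues of $n^{-1}\Om(\bb)$ lie between $c_0^{-1}$ and $c_0$ for all $\bb\in\mathcal B_0$.
\item[C6.] $p_nq_n/\sqrt n\to0$, $\tau_n\sqrt{p_n/n}\to0$ and $\tau_n^2/(p_n\sqrt n)\to\infty$.
\item[C7.] $a_0\le|\beta_{0j}|\le a_1$ for $j\le q_n$, with positive constants $a_0$ and $a_1$.
\item[C8.] $\nm{\hb^{(0)}-\bb_0}=O_p(r_n)$.
\end{itemize}
Their (C1)--(C3) concern the parameter set, the covariates, the examination times and the baseline functions. Their (C9) concerns identifiability and bounds the third derivatives of the log-density by functions with bounded second moments. These four conditions do not enter our proof. From (C6) we need only
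\begin{equation}\label{tuning}
\tau_n\sqrt{q_n/n}\to0\qquad\text{and}\qquad \tau_n/p_n\to\infty,
\end{equation}
where the second limit holds because $\tau_n/p_n=\{\tau_n^2/(p_n\sqrt n)\}(\sqrt n/\tau_n)$.

As in the original proof, $\ell_p$ is taken to be twice continuously differentiable on $\mathcal B_0$, and $\mathcal B_0$ to be large on the scale $r_n$. That is, it contains a closed ball $H_n$ about $\bb_0$ whose radius $\rho_n$ satisfies $\rho_n/r_n\to\infty$; a fixed radius is allowed. We may take $\rho_n\le a_0/2$. Put $H_{n1}=\{\ba:(\ba,\mb 0)\in H_n\}$. The \emph{oracle estimator} $\ta$ is the maximizer of $\ell_p(\ba)$ on $H_{n1}$. Define
\[
\Sg=\{I^{(1)}(\bb_0)\}^{-1},\qquad \mb S_n=n^{-1/2}\dl^{(1)}(\bb_0),
\]
and let $\mb M_n$ be the average of $n^{-1}\Om^{(1)}$ over the segment from $\bb_{0s1}$ to $\ta$.

The original proof also draws on the following properties. None of them involves the penalty or the iteration.
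\begin{itemize}
\item[A1.] The unpenalized estimator $\tb$, which solves $\dl(\tb)=\mb 0$, satisfies $\nm{\tb-\bb_0}=O_p(r_n)$.
\item[A2.] For each fixed $\delta>0$, $\sup_{\nm{\bb-\bb_0}\le\delta r_n}\nm{n^{-1}\Om(\bb)-I(\bb_0)}=o_p(1)$.
\item[A3.] For any nonrandom unit vectors $\mb b_n\in\mathbb R^{q_n}$,
\[
\text{(a)}\ \ \mb b_n^\top\Sg^{1/2}\mb S_n\xrightarrow{d}N(0,1),\qquad
\text{(b)}\ \ \mb b_n^\top\Sg^{-1/2}(\mb M_n^{-1}-\Sg)\mb S_n=o_p(1).
\]
\end{itemize}

Property (A1) is (C8) for the standard choice $\hb^{(0)}=\tb$, and (A2) is the form in which \citet{mlcl} apply (C4). Both are stated in the proof of their first lemma. If $\ell_p$ is replaced by $\ell_n(\cdot,\widetilde{\bL})$, with $\widetilde{\bL}$ the unpenalized estimate, as in their appendix, then (A2) follows from (C4), (C6) and (C9). Indeed, $n^{-1}\Om$ then has Lipschitz constant $O_p(p_n^{3/2})$, and the last two limits in (C6) give $p_n^{3/2}r_n\to0$. Our proof applies to either choice of $\ell_p$.

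Property (A3) is needed only for the limit law. Part (a) is the step where the original proof treats the score as the efficient score and applies the central limit theorem. Part (b) corresponds to the step where it discards an $o_p(1)$ matrix multiplied by $\mb S_n$. Part (b) follows from (A2) and (a) when $q_n$ is bounded. It also holds whenever the error in (A2) is $o_p(p_n^{-1/2})$, because $\nm{\mb S_n}=O_p(\sqrt{p_n})$ by \eqref{score} below.

\begin{theorem}[Oracle Property]\label{thm}
Assume (C4)--(C8), (A1) and (A2), where (C6) may be weakened to \eqref{tuning}. With probability tending to 1, the iteration \eqref{update} converges, and its limit $\hb^*=(\hb^*_{s1},\hb^*_{s2})$ satisfies the following.
\begin{itemize}
\item[(i).] $\hb^*_{s2}=\mb 0$.
\item[(ii).] $\hb^*_{s1}$ is the unique solution in $H_{n1}$ of
\begin{equation}\label{fixed}
\ba=\{\Om^{(1)}(\ba)+\tau_n\mb D(\ba)\}^{-1}\mb v_n^{(1)}(\ba).
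\end{equation}
\item[(iii).] $\nm{\hb^*_{s1}-\ta}\le 2c_0\tau_n\sqrt{q_n}/(a_0n)=o(n^{-1/2})$. Under (A3), for any nonrandom unit vectors $\mb b_n\in\mathbb R^{q_n}$,
\begin{equation}\label{clt}
\sqrt n\,\mb b_n^\top\Sg^{-1/2}(\hb^*_{s1}-\bb_{0s1})\xrightarrow{d}N(0,1).
\end{equation}
With or without (A3), \eqref{clt} holds if and only if it holds with $\ta$ in place of $\hb^*_{s1}$.
\end{itemize}
\end{theorem}

The original proof gives the uniqueness in (ii) on a ball of radius $\delta r_n$, which $H_{n1}$ eventually contains. Uniqueness can only be local: for $\ell_p(\alpha)=-n(\alpha-1)^2/2$, equation \eqref{fixed} reads $n\alpha(1-\alpha)=\tau_n$ and has a second root near zero.

\section{Discussion and Concluding Remarks}\label{sec4}

The proof rests on two observations. The Hessian cancels from \eqref{fixed}, leaving the stationarity equation of a log-penalized likelihood. Also, the large weights $\tau_n/\beta_j^2$ on the null coordinates enter the error bound with a favourable sign, so they never have to be bounded from above. As a result, a valid tuning parameter exists whenever $p_n^2q_n/n\to0$, whereas (C6) forces $p_n^4/n\to0$.

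For a fixed model of fixed dimension, (A1)--(A3) reduce to known theory. Property (A2) follows from (C4), since $I$ is then a uniform limit of continuous functions. Under their regularity conditions, \citet[Theorem~2]{mao} show that $\sqrt n(\tb-\bb_0)$ is asymptotically normal with mean zero and the efficient covariance matrix. This gives (A1). When $I(\bb_0)$ is the efficient information it also gives (A3), because $n^{-1/2}\dl(\bb_0)=\{I(\bb_0)+o_p(1)\}\sqrt n(\tb-\bb_0)$. In that case $\Sg$ is the information bound for the true submodel. We do not extend this unpenalized theory to diverging dimension.

Some assumption like (A3) is unavoidable, because (C1)--(C9) do not centre the estimator on the scale $n^{-1/2}$. Consider a design satisfying these conditions, (A1) and (A2), with time-invariant covariates and a fixed finite schedule of examinations. Identifiability here refers to $\bb$ and to the values of $\bL$ at the scheduled times. Multiply $\mb Z(t)$ by $k_n=1+n^{-1/2}$ at those times only. The $F_k$ do not change, since the true $\Lambda_k$ are continuous. But the step-function likelihood reads $\mb Z$ only at examination times, so $\ell_p(\bb)$ becomes $\ell_p(k_n\bb)$. Hence $\tb$, and every BAR iterate started from it, is divided by $k_n$. Since $\nm{k_n\bb_0-\bb_0}\le a_1r_n$, the conditions persist once the parameter sets are rescaled and the constants adjusted. If \eqref{clt} holds for the first design, then $\sqrt n(\widehat\beta_1^*-\beta_{01})$ is shifted by $-\beta_{01}+o_p(1)$ in the second, and \eqref{clt} fails there.

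Nor is (A3)(b) a formal consequence of (A2) and (A3)(a) when $q_n\to\infty$. Take $\Sg$ to be the identity, $\mb S_n$ standard normal, and $\mb M_n=\Sg+(\mb b_n\mb S_n^\top+\mb S_n\mb b_n^\top)/q_n$. Then $\nm{\mb M_n-\Sg}=O_p(q_n^{-1/2})$, but
\[
\mb b_n^\top\mb M_n^{-1}\mb S_n=\mb b_n^\top\mb S_n-\nm{\mb S_n}^2/q_n+o_p(1)\xrightarrow{d}N(-1,1).
\]
The last sentence of Theorem~\ref{thm} gives the exact requirement: BAR has the stated limit law precisely when the oracle estimator has it.

\section*{Appendix: Proofs of the Asymptotic Properties in Theorem~\ref{thm}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We work throughout on events whose probability tends to 1. By (C7), every $\bb\in H_n$ has $|\beta_j|\ge a_0/2$ for $j\le q_n$. For $\mb x,\mb y\in H_n$, let $\Ob(\mb x,\mb y)$ be the average of $\Om$ over the segment joining them, so that
\begin{equation}\label{mv}
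\dl(\mb y)=\dl(\mb x)-\Ob(\mb x,\mb y)(\mb y-\mb x).
\end{equation}
By (C5), the eigenvalues of $\Ob$ and of $\Ob^{(1)}$ lie in $[n/c_0,\,nc_0]$. Taking $\mb x=\tb$ and using (A1) gives
\begin{equation}\label{score}
\nm{\dl(\mb y)}=O_p(\sqrt{np_n})\qquad\text{whenever }\nm{\mb y-\bb_0}=O_p(r_n).
\end{equation}
Write $1/\ba$ for the vector with entries $1/\alpha_j$. The first lemma constructs the limit, and the second shows that it attracts the iterates.

\begin{lemma}\label{lem1}
For $\lambda\in\{0,\tau_n\}$, the equation $\dl^{(1)}(\ba)=\lambda/\ba$ has exactly one solution in $H_{n1}$, and this solution is within $O_p(r_n)$ of $\bb_{0s1}$. For $\lambda=0$ it is $\ta$.
\end{lemma}

\begin{proof}
The solutions are the stationary points of $Q(\ba)=\ell_p(\ba)-\lambda\sum_{j\le q_n}\log|\alpha_j|$. On $H_{n1}$, the eigenvalues of $-\ddot Q=\Om^{(1)}-\lambda\mb D$ are at least $n/c_0-4\tau_n/a_0^2\ge n/(2c_0)$. So $Q$ is strictly concave there and has at most one stationary point. If $\ba$ maximizes $Q$ on $H_{n1}$ and $d=\nm{\ba-\bb_{0s1}}$, Taylor's formula gives
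\[
0\le Q(\ba)-Q(\bb_{0s1})\le\Big\{\nm{\dl(\bb_0)}+\frac{\tau_n\sqrt{q_n}}{a_0}\Big\}d-\frac{n}{4c_0}d^2 .
\]
The term in braces is $O_p(\sqrt{np_n})$ by \eqref{score} and \eqref{tuning}. Hence $d=O_p(r_n)=o_p(\rho_n)$, so the maximizer is interior and therefore stationary.
\end{proof}

Let $\ha$ be the solution for $\lambda=\tau_n$, and put $\bt=(\ha,\mb 0)$.

\begin{lemma}\label{lem2}
Let $N_n$ be the closed ball with centre $\bt$ and radius $\nm{\hb^{(0)}-\bt}$. There is a random $\eta_n=o_p(1)$ such that
\[
\nm{J(\bb)-\bt}\le\eta_n\nm{\bb-\bt}\qquad\text{for all }\bb\in N_n .
\]
\end{lemma}

\begin{proof}
By (C8) and Lemma~\ref{lem1}, $\sup_{\bb\in N_n}\nm{\bb-\bb_0}=O_p(r_n)$. Thus $N_n\subset H_n$, so $J$ is well defined on $N_n$, and (A2) gives
\[
\epsilon_n:=n^{-1}\sup_{\mb x,\mb y\in N_n}\nm{\Om(\mb x)-\Om(\mb y)}=o_p(1).
\]
Fix $\bb\in N_n$, and write $\mb e=\bb-\bt$, $\mb h=J(\bb)-\bt$ and $\mb g=\dl(\bt)$. By \eqref{mv},
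\[
\mb v_n(\bb)-\Om(\bb)\bt=\mb g+\mb u,\qquad
\mb u=\{\Om(\bb)-\Ob(\bt,\bb)\}\mb e,\qquad \nm{\mb u}\le n\epsilon_n\nm{\mb e}.
\]
For $\beta_j\ne0$, row $j$ of the linear system in \eqref{update} therefore reads
\[
\{\Om(\bb)\mb h\}_j=u_j+g_j-\tau_n(\theta_j+h_j)/\beta_j^2 .
\]
If $\beta_j=0$, then $j>q_n$ and $h_j=0$. Multiply row $j$ by $h_j$, sum over $j$, and use $wx-\tau_nx^2\le w^2/(4\tau_n)$. With $w_j=\beta_jg_j-\tau_n\theta_j/\beta_j$, this yields
\begin{equation}\label{key}
\mb h^\top\Om(\bb)\mb h
=\mb h^\top\mb u+\sum_{j:\beta_j\ne0}\Big\{w_j\frac{h_j}{\beta_j}-\tau_n\frac{h_j^2}{\beta_j^2}\Big\}
\le\mb h^\top\mb u+\sum_{j:\beta_j\ne0}\frac{w_j^2}{4\tau_n}.
\end{equation}
Now $g_j=\tau_n/\theta_j$ for $j\le q_n$, and $\theta_j=0$ for $j>q_n$. So every $w_j$ is a multiple of $e_j$:
\[
w_j=\tau_n\Big(\frac1{\theta_j}+\frac1{\beta_j}\Big)e_j\quad(j\le q_n),
\qquad w_j=g_je_j\quad(j>q_n).
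\]
The last sum in \eqref{key} is thus at most $n\kappa_n\nm{\mb e}^2$, where, by \eqref{score} and \eqref{tuning},
\[
\kappa_n:=\frac{4\tau_n}{a_0^2n}+\frac{\nm{\mb g}^2}{4n\tau_n}
=O_p\Big(\frac{\tau_n}{n}+\frac{p_n}{\tau_n}\Big)=o_p(1).
\]
Dividing \eqref{key} by $n$ and applying (C5), we obtain
\[
c_0^{-1}\nm{\mb h}^2\le\epsilon_n\nm{\mb e}\,\nm{\mb h}+\kappa_n\nm{\mb e}^2 .
\]
Hence $\nm{\mb h}\le\eta_n\nm{\mb e}$ with $\eta_n=c_0\epsilon_n+\sqrt{c_0\kappa_n}$, which does not depend on $\bb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
(i). The ball $N_n$ contains $\hb^{(0)}$. On the event $\eta_n<1$, Lemma~\ref{lem2} and induction show that all iterates stay in $N_n$ and that $\nm{\hb^{(m)}-\bt}\le\eta_n^m\nm{\hb^{(0)}-\bt}$. So $\hb^*$ exists and equals $(\ha,\mb 0)$.

(ii). We have $\mb v_n^{(1)}(\ba)=\dl^{(1)}(\ba)+\Om^{(1)}(\ba)\ba$ and $\mb D(\ba)\ba=1/\ba$. On $H_{n1}$, equation \eqref{fixed} is therefore equivalent to $\dl^{(1)}(\ba)=\tau_n/\ba$. By Lemma~\ref{lem1}, its only solution there is $\ha$.

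(iii). Since $\dl^{(1)}(\ta)=\mb 0$, identity \eqref{mv} gives $\tau_n/\ha=-\Ob^{(1)}(\ta,\ha)(\ha-\ta)$. Thus
\[
\nm{\ha-\ta}\le\frac{c_0}{n}\cdot\frac{2\tau_n\sqrt{q_n}}{a_0}=o(n^{-1/2})
\]
by \eqref{tuning}. Because $\nm{\Sg^{-1/2}}=O(1)$ by (C4) and (C5), the statistics in \eqref{clt} formed from $\ha$ and from $\ta$ differ by $o_p(1)$. This proves the stated equivalence. Finally, \eqref{mv} between $\bb_0$ and $(\ta,\mb 0)$ gives $\sqrt n(\ta-\bb_{0s1})=\mb M_n^{-1}\mb S_n$, so
\[
\sqrt n\,\mb b_n^\top\Sg^{-1/2}(\ta-\bb_{0s1})
=\mb b_n^\top\Sg^{1/2}\mb S_n+\mb b_n^\top\Sg^{-1/2}(\mb M_n^{-1}-\Sg)\mb S_n .
\]
Under (A3), the right-hand side converges in distribution to $N(0,1)$.
\end{proof}

\end{document}
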